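# The Cost of a Higher Criticism: A Sharp Lower Bound for Log-Concave Codes of Unknown Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

The Goodness-of-Fit Autoencoder accepts a latent distribution as Gaussian when the p-values of a normality test, computed on many minibatches, pass a Kolmogorov–Smirnov test of uniformity. We study how many independent minibatches of size $m$ this higher criticism needs when the covariance is unrestricted. Suppose the code has a log-concave density on $\mathbb R^d$, or more generally a density with bounded Poincaré constant after whitening. For every test whose p-value is uniform under all nonsingular Gaussians, we show that an invertible affine change of latent coordinates brings the p-value distribution within Kolmogorov distance $O(m^{3/2}/d)$ of uniform. A decoder can undo this change. Thus at least order $d^2/m^3$ minibatches are needed to reject such a code in every coordinate system. For the uniform distribution on a ball, and $m,d$ above an absolute constant, an explicit test shows that order $\max\{1,d^2/m^3\}$ suffices. The main tool is a second-order Hellinger bound for the joint random projection of many samples.

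## 1 Introduction

A generative autoencoder produces data by decoding draws from a prior. This works only if the encoded data resemble that prior. Wasserstein autoencoders enforce the resemblance with a penalty (Tolstikhin et al., 2018), but the value of a penalty does not say when the match is good enough.

The Goodness-of-Fit Autoencoder (GoFAE) of Palmer et al. (2023) answers this question with two ideas. First, the prior is the class $\mathcal G$ of all Gaussians, so the encoder is free to choose the covariance. Second, the match is judged by *higher criticism* (HC). A goodness-of-fit (GoF) test is run on each minibatch, and the resulting p-values are tested for uniformity. We ask what this procedure can certify when the best possible GoF test is used.

Existing theory does not settle this. High-dimensional normality tests come with guarantees under conditions on the covariance, such as a large effective rank (Chen & Xia, 2023; Bing & Latremouille, 2025). An encoder need not respect those conditions. Szabó et al. (2023) quantify the loss from combining test statistics across studies, but in the normal means model.

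The relevant phenomenon is that random projections look Gaussian (Sudakov, 1978; Diaconis & Freedman, 1984). Quantitative versions treat multidimensional marginals (Klartag, 2007; Eldan & Klartag, 2008; Reeves, 2017; Arnese & Lacker, 2026). Second-order accuracy is known for one-dimensional marginals. Their typical Kolmogorov distance to the normal law is $O(\log d/d)$ under a Poincaré inequality (Bobkov et al., 2020), and $O(1/d)$ under log-concavity (Klartag, 2026). To analyze HC we need such accuracy for arbitrary functions of a whole minibatch, with the number of points and the number of directions both growing.

**Our Contributions:** Proofs are given in the appendix. Constants in the first three results depend only on the Poincaré constant of the whitened code.

- We show that $m$ samples projected onto a common random $k$-frame, $m\le k$, are within Hellinger distance $O(mk^2/d^2)$ of being independent (Sec. 2). We assume a density, isotropy, a Poincaré inequality, and a third-moment condition that can always be met by discarding one direction. The coordinates may be dependent.
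- For every such code and every exactly calibrated GoF test, we find latent coordinates in which the p-values are within $O(m^{3/2}/d)$ of uniform (Sec. 3). The third-moment condition is not needed here.
- We deduce that HC needs at least order $d^2/m^3$ minibatches. With fewer, it fails against a reparametrized autoencoder that has the same reconstructions and the same generated distribution (Sec. 3).
- We construct a test that attains the bound for the ball (Sec. 4). For $m$ between an absolute constant and $d^{2/3}$, HC then needs order $d^2/m^2$ observations in total, although order $d^{2/3}$ pooled observations suffice.

## 2 Preliminaries for Random Projections of a Minibatch

**Background.** We write $\gamma_k$ for the standard Gaussian law on $\mathbb R^k$ and $A_\#P$ for the pushforward of $P$ by $A$. The Hellinger distance is given by $d_H(P,Q)^2=\int(\sqrt{dP}-\sqrt{dQ})^2$. Its square is jointly convex, subadditive over products, and at most $\min\{2d_{TV},\chi^2\}$. Also $d_{TV}\le d_H$. Distances between random vectors refer to their laws.

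A random vector $Y\in\mathbb R^d$ is **$L$-regular** if it has a density, mean zero and identity covariance, and
$$\operatorname{Var}f(Y)\le L\,\mathbb E|\nabla f(Y)|^2$$
for all locally Lipschitz $f$. The isotropic ball and cube are classical examples with $L$ an absolute constant.

The recently proved Kannan–Lovász–Simonovits conjecture states that one absolute $L$ serves for all isotropic log-concave laws (Bizeul et al., 2026; Balasubramanian & Kasiviswanathan, 2026). We use it only to specialize our theorems to log-concave densities.

An $L$-regular vector is **balanced** if $|\mathbb E[|Y|^2Y]|^2\le4L$. Symmetric vectors are balanced. Every $L$-regular vector has a balanced projection onto some hyperplane (§A.2).

**Hellinger Distance: Bounds.** Let $\Theta$ be uniform on the Stiefel manifold $\{\Theta\in\mathbb R^{d\times k}:\Theta^T\Theta=I_k\}$, independently of the samples.

**Theorem 1.** *Let $Y_1,\dots,Y_m\in\mathbb R^d$ be i.i.d., $L$-regular and balanced, and let $m\le k\le d$. Let $\nu$ be the law of $\Theta^TY_1$. Then*
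$$\text{(a)}\quad d_H\big((\Theta^TY_1,\dots,\Theta^TY_m),\,\nu^{\otimes m}\big)\le C_L\frac{mk^2}{d^2},\qquad\text{(b)}\quad d_H(\nu,\gamma_k)\le C_L\frac kd .$$

Put $\varepsilon=\sqrt m\,k/d$. The projected minibatch is within $O(\varepsilon)$ of a Gaussian sample, and within $O(\varepsilon^2)$ of an i.i.d. sample. The first estimate controls a single test. The second controls how the outcome of that test varies with $\Theta$, which is what HC requires.

## 3 The Limits of a Higher Criticism

A **p-value** on minibatches of size $m$ is a measurable $[0,1]$-valued function of the minibatch and of independent auxiliary randomness. It is **calibrated** if it is uniform under every nonsingular Gaussian on $\mathbb R^d$. Calibration is the premise of HC for the class $\mathcal G$. One example is the exact Shapiro–Wilk p-value of a random projection.

For i.i.d. observations from $P$, define
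$$\Delta_p(P)=\sup_{0\le x\le1}|\mathbb P(p\le x)-x|.$$

**Theorem 2.** *Let $P$ have a density on $\mathbb R^d$, and suppose some affine map $\mathbb R^d\to\mathbb R^r$ sends $P$ to an $L$-regular law. For every $m\ge1$ there is a random invertible affine map $A$ of $\mathbb R^d$, whose law does not depend on the test, with the following properties.*

*(a) Every test on $m$ observations that has level $\alpha$ at all nonsingular Gaussians has mean power at most $\alpha+C_Lm^{3/2}/r$ against $A_\#P$.*

*(b) Every calibrated p-value satisfies $\mathbb E\,\Delta_p(A_\#P)\le C_Lm^{3/2}/r$.*

For a log-concave density we may take $r=d$ and an absolute constant. In general the remaining $d-r$ coordinates may be clustered or heavy-tailed. For instance, a mixture of $j<d$ translates of a log-concave density is covered with $r=d-j$.

### 3.1 A Local Perspective: One Minibatch

After whitening, the map $A$ preserves $2m$ random directions, shrinks all others, and applies a random rotation. A minibatch is too small to locate the shrunken directions, so in effect the test sees only a random projection. Part (a) follows from this and Theorem 1.

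### 3.2 A Global Perspective: Many Minibatches

Part (a) says little about HC, because all minibatches share the same $A$. Their total size may far exceed $d$, and then the pooled data reveal the covariance. Part (b) overcomes this by putting the expectation over $A$ outside the distance to uniformity.

With $K$ independent minibatches, HC applies the level-$\alpha$ Kolmogorov–Smirnov test of uniformity to their p-values. Fix $0<\alpha<\beta<1$. Let $K^\star(P,m)$ be the least $K$ for which some calibrated p-value makes HC reject every invertible affine image of $P$ with probability at least $\beta$. Set $K^\star=\infty$ if there is no such $K$.

**Corollary 3.** *Under the assumptions of Theorem 2, $K^\star(P,m)\ge c\,r^2/m^3$, where $c>0$ depends only on $\alpha,\beta,L$.*

**Consequences for Autoencoders.** Consider an encoder $F$ and a decoder $G$ whose code has finite second moments and satisfies these assumptions. As in GoFAE, generate data by decoding the Gaussian with the mean and covariance of the code. The pair $(A\circ F,\,G\circ A^{-1})$ has exactly the same reconstructions and the same generated distribution. Yet if $K<c\,r^2/m^3$, then for any calibrated test some such pair is rejected with probability below $\beta$.

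For example, let the data be uniform on $[-\sqrt3,\sqrt3]^d$ and let $F$ and $G$ be the identity. The generated distribution is $\gamma_d$, at squared $L_2$-Wasserstein distance $2(1-\sqrt{3/\pi})\,d$ from the data. If $Km^3=o(d^2)$, a reparametrization of this model passes HC with probability at least $1-\alpha-o(1)$.

Palmer et al. (2023) observe uniform p-values together with a large condition number, and interpret this as adaptation to a lower-dimensional Gaussian. Theorem 2 shows that, in high dimension, ill-conditioning alone can produce both observations.

## 4 An Optimal Goodness of Fit Test for the Ball

The following test whitens as many coordinates as the minibatch allows and then measures their radial variance. It is a split-sample relative of the kurtosis of Mardia (1970). Bing & Latremouille (2025) also use radial dispersion, without whitening. The clipping level $R$ is an absolute constant fixed in §A.4.

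**Algorithm 1: A calibrated p-value.** *Input:* $y_1,\dots,y_m\in\mathbb R^d$.

1. Set $n=\lfloor\min(m,d^{2/3})/6\rfloor$ and $k=\lfloor n/2\rfloor$.
2. For $i\le3n$, let $V_i$ be the first $k$ coordinates of $(y_{2i}-y_{2i-1})/\sqrt2$.
3. Let $Q=(n^{-1}\sum_{i\le n}V_iV_i^T)^{-1}$, or $Q=0$ if the matrix is singular.
4. Split the other $2n$ vectors into pairs $(V,V')$. For the $j$-th pair compute
$$W_j=\tfrac12(V^TQV-V'^TQV')^2-2(V^TQV')^2 .$$
5. Let $S=\sum_jW_j/(k\sqrt n)$, and let $S_R$ be $S$ clipped to $[-R,R]$.
6. Draw $B\sim\mathrm{Bernoulli}\big((1+S_R/R)/2\big)$ and an independent uniform $U$ on $[0,1]$. Return $p=(B+U)/2$.

**Theorem 4.** *There are absolute constants $c,m_0>0$ such that the following holds for $m,d\ge m_0$. The p-value of Algorithm 1 is uniform under every Gaussian, singular or not. If $P$ is uniform on a ball in $\mathbb R^d$, then*
$$\Delta_p(A_\#P)\ge c\min\{1,m^{3/2}/d\}$$
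*for every invertible affine $A$. Consequently $K^\star(P,m)$ is of order $\max\{1,d^2/m^3\}$, with constants depending only on $\alpha,\beta$.*

## 5 Conclusion

When the covariance is unrestricted, higher criticism with calibrated p-values needs at least order $d^2/m^3$ minibatches for every log-concave density. The ball shows that this order cannot be improved. Each doubling of the minibatch size, up to order $d^{2/3}$, can therefore save at most a factor of order eight in this threshold, and for the ball it does.

The results have limits. The map $A$ may be extremely ill-conditioned, and we do not show that training finds it. The constants are not explicit, so we make no numerical claim about the 64-dimensional codes of Palmer et al. (2023). We treat the Kolmogorov–Smirnov test at the second level, and leave arbitrary rules for combining p-values open.

## A Proofs

We write $a\lesssim b$ for $a\le C_Lb$, and $C$ for absolute constants. The norm $\|\cdot\|$ is the Frobenius norm of a matrix or tensor, and $\|\cdot\|_q$ is the $L^q$ norm.

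### A.1 Proof of Theorem 1.

Put $t=k/d$. Since $d_H\le\sqrt2$, we may assume that $t$ is below a small constant. In particular $d$ is large.

An $L$-regular $Y$ has all moments. Applying the Poincaré inequality to $(f-\mathbb Ef)^2$ and then to $(f-\mathbb Ef)^4$ gives $\|f-\mathbb Ef\|_8\lesssim\|\nabla f\|_8$. Taking $f=|Qy|$ and then $f=y^TQy$, we obtain for symmetric $Q$
$$\|QY\|_8+\|Y^TQY-\operatorname{tr}Q\|_8\lesssim\|Q\|. \tag{S1}$$
By duality, every square-integrable random variable $g$ satisfies
$$|\mathbb E\,gY|\le\|g\|_2,\qquad\|\mathbb E\,g(YY^T-I)\|\lesssim\|g\|_2. \tag{S2}$$

The first lemma reduces the problem to one observation. It is in the spirit of Jayram (2009).

**Lemma S1.** *Let $\mu\ll\nu^{\otimes m}$, and let $\mu^{(i)}$ be obtained from $\mu$ by replacing the $i$-th component with an independent draw from $\nu$. Then $d_H(\mu,\nu^{\otimes m})^2\le2\sum_id_H(\mu,\mu^{(i)})^2$.*

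*Proof.* Work under $\nu^{\otimes m}$. Put $f=(d\mu/d\nu^{\otimes m})^{1/2}$ and $f_i=(\mathbb E_if^2)^{1/2}$, where $\mathbb E_i$ integrates out component $i$. Since $0\le\mathbb Ef\le1=\mathbb Ef^2$, the Efron–Stein inequality gives
$$d_H(\mu,\nu^{\otimes m})^2=2(1-\mathbb Ef)\le2\operatorname{Var}f\le2\sum_i\mathbb E(f-f_i)^2 .$$
Finally, $f_i^2$ is the density of $\mu^{(i)}$. ∎

For $d/2\le D\le2d$, let $\zeta$ be the first $k$ coordinates of a uniform point on the sphere of radius $\sqrt D$ in $\mathbb R^D$. Put $\sigma(z)=(1+z/\sqrt k)^{1/2}$ and $J_0=[-\frac1{10},\frac1{10}]$. Part (a) below is a $\chi^2$ form of a bound of Diaconis & Freedman (1987).

**Lemma S2.** *(a) $\chi^2(\zeta\,\|\,\gamma_k)\le Ct^2$.*

*(b) There is a vector $\tilde\zeta$ with a smooth positive density such that $d_{TV}(\zeta,\tilde\zeta)\le Ct^4$ and the following holds. For bounded $\varphi$, $j+a\le5$, $x\in\mathbb R^k$ and $z,z'\in J_0$,*
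$$\big\|\nabla_x^j\partial_{z'}^a\,\mathbb E\varphi(x+\sigma(z')\tilde\zeta)\big\|^2\le C\,\mathbb E\varphi(x+\sigma(z)\tilde\zeta)^2 .$$

*Proof.* The density of $\zeta$ is proportional to $(1-|y|^2/D)_+^{(D-k-2)/2}$. Put $v=(|y|^2-k-2)/\sqrt k$, which has bounded moments of each order under $\gamma_k$. The density of $\zeta$ relative to $\gamma_k$ is $c\,e^{g(v)}$, where
$$g(0)=0,\qquad g'(v)=-\frac{kv}{2(D-k-2-\sqrt k\,v)},$$
and $g=-\infty$ outside the support.

Thus $g\le0$. On $|v|\le2t^{-1/2}$ we have $|g|\le Ctv^2$, and each derivative of $g$ is bounded there. It follows that $|e^g-1|\le Ctv^2$ everywhere. Hence $c=1+O(t)$, and (a) follows.

Choose a smooth cutoff $0\le\psi\le1$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Give $\tilde\zeta$ the density $q=\ell(v)\gamma_k$, with $\ell\propto\exp(g(v)\psi(\sqrt t\,v))$. Then $\ell$, $1/\ell$ and each derivative of $\ell$ are bounded. The densities of $\zeta$ and $\tilde\zeta$ are both at most $C\gamma_k$. They are proportional outside $\{|v|>t^{-1/2}\}$, a set of Gaussian measure at most $Ct^4$. This proves the total variation bound.

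Let $q_z$ be the density of $\sigma(z)\tilde\zeta$. Call $h$ *tame* if $h$ and each of its derivatives are bounded by polynomials in $|v|$, uniformly in $k$ and $D$. Up to rescaling and the factor $1/(2\sigma^2)$, differentiation in $z$ acts by
$$h\gamma_k\ \longmapsto\ -k^{-1/2}(k+y\cdot\nabla)(h\gamma_k)=\Big[\Big(v+\tfrac2{\sqrt k}\Big)h-2\Big(1+\tfrac2k+\tfrac v{\sqrt k}\Big)h'\Big]\gamma_k .$$
This operation preserves tameness.

Now let $\Xi$ be a symmetric $j$-tensor of norm one. We have $\nabla v=2y/\sqrt k$ and $\nabla^2v=2I/\sqrt k$. So $\langle\Xi,\nabla^j(h\gamma_k)\rangle/\gamma_k$ is a bounded linear combination of terms
$$h^{(i)}(v)\,\pi(y),\qquad\pi(y)=k^{-i/2}\big\langle\Xi,\ y^{\otimes b}\otimes I^{\otimes(i-b)}\otimes\mathrm{He}_l(y)\big\rangle,$$
where $\mathrm{He}_l$ is the Hermite tensor. By Wick's formula, $k^{i/2}\pi$ is a bounded sum of Hermite polynomials whose coefficient tensors are $\Xi$ traced at most $i$ times. Each trace multiplies the norm by at most $\sqrt k$. Hence $\pi$ is bounded in $L^2(\gamma_k)$, and by hypercontractivity in $L^8(\gamma_k)$.

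It follows that $s=\langle\Xi,\nabla^j\partial_{z'}^aq_{z'}\rangle/q_{z'}$ is bounded in $L^4(q_{z'})$. With $\lambda=\sigma(z')^2/\sigma(z)^2$ we have $|\lambda-1|\le1/(4\sqrt k)$. Comparison with Gaussian densities gives
$$\int q_{z'}^3/q_z^2\le C\big(\lambda^2(3-2\lambda)\big)^{-k/2}\le C .$$
By Cauchy–Schwarz, $\int(sq_{z'})^2/q_z\le C$. A second application of Cauchy–Schwarz, followed by the supremum over $\Xi$, proves (b). ∎

Fix an orthogonal projection $\Pi$ of rank $m-1$, and set
$$D=d-m+1,\qquad u=\Pi Y,\qquad z=\sqrt k\,\frac{|Y-u|^2-D}{D},\qquad z_0=\sqrt k\,\frac{|Y|^2-d}{D}.$$
A bar denotes truncation, as in $\bar z=z\mathbf 1\{z\in J_0\}$. Since $z-z_0=-\sqrt k(|u|^2-m+1)/D$, (S1) gives
$$\|u\|_8\lesssim\sqrt m,\qquad\|z\|_8+\|z_0\|_8\lesssim\sqrt t,\qquad\|z-z_0\|_8\lesssim t. \tag{S3}$$
In particular $\|z^a-\bar z^a\|_2\lesssim\|z^4\|_2\lesssim t^2$ for $1\le a\le3$, and likewise for $z_0$. Define
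$$\mathcal E=t^{3/2}\|\mathbb E u^{\otimes3}\|+t^{1/2}|\mathbb E zu|+t\|\mathbb E zuu^T\|+t^{1/2}|\mathbb E z^2u|+|\mathbb Ez^2-\mathbb Ez_0^2| .$$

The next proof combines Gaussian interpolation with the familiar device of iterating a Poincaré inequality after centering derivatives (see, e.g., Adamczak & Wolff, 2015).

**Lemma S3.** *Let $Y$ be $L$-regular and $Z\sim\gamma_d$, with $Y,Z,\zeta,\tilde\zeta$ independent. Let $N=N\Pi$ be a $k\times d$ matrix with $\|N\|_{op}^2\le\kappa t$, where $\kappa\ge1$. Then*
$$d_H\big(NY+\sigma(z)\zeta,\ NZ+\sigma(\bar z_0)\tilde\zeta\big)\lesssim\kappa^2(\mathcal E+\sqrt m\,t^2).$$

*Proof.* Replacing $(z,\zeta)$ by $(\bar z,\tilde\zeta)$ costs $\lesssim t^4$ in total variation, and so $\lesssim t^2$ in $d_H$.

*Step 1: replacing $NY$ by $NZ$.* Let $\rho_\theta$ be the density of
$$U_\theta=\sqrt\theta\,NY+\sqrt{1-\theta}\,NZ+\sigma(\bar z)\tilde\zeta .$$
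Fix $\theta\in(0,1)$ and $\varphi\in C_c^\infty$ with $\mathbb E\varphi(U_\theta)^2=1$. Define
$$f(y,z')=N^T\,\mathbb E\nabla\varphi\big(\sqrt\theta Ny+\sqrt{1-\theta}NZ+\sigma(z')\tilde\zeta\big).$$
This field depends on $y$ only through $\Pi y$ and takes values in the range of $\Pi$. For any such field, the divergence is at most $\sqrt m$ times the norm of the gradient. Gaussian integration by parts gives
$$\frac d{d\theta}\mathbb E\varphi(U_\theta)=\frac1{2\sqrt\theta}\,\mathbb E\big[\langle u,f(Y,\bar z)\rangle-(\operatorname{div}_yf)(Y,\bar z)\big]. \tag{S4}$$

Put $\omega=\mathbb E[\varphi(U_\theta)^2\mid Y]^{1/2}$, so that $\|\omega\|_2=1$. Lemma S2 shows, for $j\le3$ and $j+a\le4$, that
$$\sup_{z'\in J_0}\|\nabla_y^j\partial_{z'}^af(Y,z')\|\lesssim\kappa^2t^{(j+1)/2}\omega. \tag{S5}$$
We suppress the common factor $\kappa^2$ until the end of this step.

Expand $f$ and its divergence to second order in $z'$, with coefficients $f_a(y)=\partial_{z'}^af(y,0)/a!$. By (S3) and (S5), the remainder contributes to the expectation in (S4) at most a constant times
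$$\mathbb E\big[|z|^3(|u|\sqrt t+\sqrt m\,t)\,\omega\big]\lesssim\sqrt m\,t^2 .$$

For $a=0,1,2$, let $g_a$ consist of the first $3-a$ terms of
$$\mathbb Ef_a+(\mathbb E\nabla f_a)u+\tfrac12(\mathbb E\nabla^2f_a)[uu^T-\Pi].$$
All derivatives of $f_a-g_a$ of order at most $2-a$ have mean zero. Iterating the Poincaré inequality gives
$$\|f_a-g_a\|_2+\|\nabla(f_a-g_a)\|_2\lesssim\|\nabla^{3-a}f_a\|_2\lesssim t^{(4-a)/2}.$$
Also $\|z^a(|u|+\sqrt m)\|_2\lesssim\sqrt m\,t^{a/2}$. Replacing each $f_a$ by $g_a$ therefore costs $\lesssim\sqrt m\,t^2$.

Since $\mathbb Eu=0$ and $\mathbb Euu^T=\Pi$, what remains is
$$\tfrac12\langle\mathbb E\nabla^2f_0,\mathbb Eu^{\otimes3}\rangle+\langle\mathbb Ef_1,\mathbb E\bar zu\rangle+\langle\mathbb E\nabla f_1,\mathbb E\bar z(uu^T-\Pi)\rangle+\langle\mathbb Ef_2,\mathbb E\bar z^2u\rangle .$$
Removing the bars costs $\lesssim t^2$ by (S2). Because $\mathbb Ez=0$, the resulting expression is $\lesssim\mathcal E$ by (S5).

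Taking the supremum over $\varphi$ yields
$$2\|\partial_\theta\sqrt{\rho_\theta}\|_{L^2(dx)}=\Big(\int\frac{(\partial_\theta\rho_\theta)^2}{\rho_\theta}\Big)^{1/2}\lesssim\theta^{-1/2}\kappa^2(\mathcal E+\sqrt m\,t^2).$$
For each $x$, the value $\rho_\theta(x)$ is positive, continuous in $\theta\in[0,1]$, and continuously differentiable on $(0,1)$. Integration over $\theta$ bounds $d_H(U_1,U_0)$ as required.

*Step 2: replacing $\bar z$ by $\bar z_0$.* Take a bounded $\varphi$ with $\mathbb E\varphi(NZ+\sigma(\bar z_0)\tilde\zeta)^2=1$, and set $\Phi(z')=\mathbb E\varphi(NZ+\sigma(z')\tilde\zeta)$. Average the bound of Lemma S2 over $x=NZ$ and $z=\bar z_0$. This shows that the first four derivatives of $\Phi$ are bounded on $J_0$. Hence
$$|\mathbb E\Phi(\bar z)-\mathbb E\Phi(\bar z_0)|\lesssim\sum_{a=1}^3|\mathbb Ez^a-\mathbb Ez_0^a|+t^2\lesssim\mathcal E+t^2 .$$
Here both first moments vanish, and the third moments differ by $\lesssim t^2$ by (S3). By duality this bounds the square root of the $\chi^2$ divergence, and therefore $d_H$. ∎

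**Lemma S4.** *Let $Y$ be $L$-regular and balanced. Let $\Pi$ project onto the span of $m-1$ i.i.d. $L$-regular vectors $V_a$, independent of $Y$ and possibly with a different law. Then $\mathbb E_\Pi\mathcal E^2\lesssim mt^4$.*

*Proof.* Put $\delta=m^2/d\le mt$ and $S=d^{-1}\sum_aV_aV_a^T$. The nonzero eigenvalues of $S$ are those of the Gram matrix $(\langle V_a,V_b\rangle/d)$. By isotropy and (S1), $\mathbb E\|\Pi-S\|^2\lesssim\delta$. Comparing eigenvalues, with $E=(\Pi-S)^2$, gives
$$\Pi\preceq2S+E,\qquad\Pi\otimes\Pi\preceq4(S\otimes S+E\otimes I+I\otimes E).$$
The first inequality implies $\mathbb E\Pi\preceq C_L\delta I$.

Write
$$T=\mathbb EY^{\otimes3},\qquad T[Q]=\mathbb E(Y^TQY)Y,\qquad w=T[I],\qquad\Lambda=\mathbb E(|Y|^2-d)YY^T .$$
By (S1) and (S2), every slice of $T$ along a unit vector has norm $\lesssim1$. Moreover $|T[Q]|\lesssim\|Q\|$ and $\|T\|^2+\|\Lambda\|^2\lesssim d$. Balance gives $|w|\lesssim1$. Using isotropy when $a\ne b$ and (S1) when $a=b$, we get
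$$\mathbb E|T[V_aV_b^T]|^2\lesssim\|T\|^2+|w|^2\lesssim d. \tag{S6}$$

We now bound the mean squares of the five terms of $\mathcal E$.

1. The tensor inequality gives
$$\|\mathbb Eu^{\otimes3}\|^2\le\langle T,(\Pi\otimes\Pi\otimes I)T\rangle\lesssim d^{-2}\sum_{a,b}|T[V_aV_b^T]|^2+\|\Pi-S\|^2 .$$
Its mean is $\lesssim\delta$. The contribution is $\lesssim t^3\delta\le mt^4$.

2. We have $\mathbb Ezu=(\sqrt k/D)\,\Pi\big(w-T[S]-T[\Pi-S]\big)$. Each of $\Pi w$, $T[S]$ and $T[\Pi-S]$ has mean square $\lesssim\delta$, using (S6) for the second. The contribution is $\lesssim tk\delta/d^2\le t^4$.

3. We have $\mathbb Ezuu^T=(\sqrt k/D)\big(\Pi\Lambda\Pi-\mathbb E(|u|^2-m+1)uu^T\big)$. The second matrix has squared norm $\lesssim m$ by (S1) and (S2). For the first,
$$\mathbb E\|\Pi\Lambda\Pi\|^2\le\mathbb E\operatorname{tr}(\Pi\Lambda^2)\lesssim\delta d=m^2 .$$
The contribution is $\lesssim t^2km^2/d^2\le mt^4$.

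4. By (S2), $|\mathbb Ez^2u|\le\|z^2-z_0^2\|_2+|\Pi\,\mathbb Ez_0^2Y|$. The first term is $\lesssim t^{3/2}$, and the second has mean square $\lesssim\delta t^2$. The contribution is $\lesssim t^4+\delta t^3\lesssim mt^4$.

5. We have $\mathbb Ez^2-\mathbb Ez_0^2=\mathbb E(z-z_0)^2-2k\operatorname{tr}(\Lambda\Pi)/D^2$. Also $\mathbb E(\operatorname{tr}\Lambda\Pi)^2\le m\,\mathbb E\|\Pi\Lambda\Pi\|^2\lesssim m^3$. The contribution is $\lesssim t^4+k^2m^3/d^4\lesssim mt^4$. ∎

*Proof of Theorem 1.* (a) The case $m=1$ is trivial, so let $m\ge2$. Let $\mu$ be the law of $(X_i)_{i\le m}$, where $X_i=\Theta^TY_i$. It has a density, since the $Y_i$ are linearly independent almost surely and $m+k\le d$. All its marginals equal $\nu$, so $\mu\ll\nu^{\otimes m}$.

Let $\Pi$ project onto the span of $Y_2,\dots,Y_m$. Condition on these vectors and on $M=\Theta^T\Pi$. This determines $X_2,\dots,X_m$. The conditional law of $\Theta$ is invariant under orthogonal maps of $\ker\Pi$. So the conditional law $\mathcal Q$ of $X_1$ is that of
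$$MY+(I-MM^T)^{1/2}\sigma(z)\zeta .$$

Given $\Pi$, the matrix $M$ is a $k\times(m-1)$ corner of a Haar orthogonal matrix, in a suitable basis. A union bound over $1/4$-nets gives
$$\mathbb P(\|M\|_{op}>x\mid\Pi)\le2\cdot9^{2k}e^{-dx^2/8}.$$
Thus $\kappa=1+2\|M\|_{op}^2/t$ satisfies $\mathbb E[\kappa^4\mid\Pi]\le C$. The event $\|M\|_{op}^2>1/2$ has probability at most $Ct^4$.

Outside this event, apply Lemma S3 with $N=(I-MM^T)^{-1/2}M$. It places $\mathcal Q$ within $C_L\kappa^2(\mathcal E+\sqrt m\,t^2)$ of a law $\mathcal R$ that depends only on $M$ and on the distribution of $|Y|$.

Now replace $Y_1$ by $OY_1$, where $O$ is orthogonal. This vector is still $L$-regular and balanced, and $\mathcal R$ is unchanged. Averaging the conditional law of $\Theta^TOY_1$ over Haar-distributed $O$ gives exactly $\nu$. By convexity and Lemma S4, both $\mathbb E\,d_H(\mathcal Q,\mathcal R)^2$ and $\mathbb E\,d_H(\nu,\mathcal R)^2$, restricted to $\|M\|_{op}^2\le1/2$, are $\lesssim mt^4$. Therefore
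$$d_H(\mu,\mu^{(1)})^2\le\mathbb E\,d_H(\mathcal Q,\nu)^2\lesssim mt^4 .$$
Exchangeability and Lemma S1 give $d_H(\mu,\nu^{\otimes m})^2\lesssim m^2t^4$.

(b) Take $\Pi=0$, so that $\nu$ is the law of $\sigma(z_0)\zeta$. It is within $C_Lt^2$ of the law of $\sigma(\bar z_0)\tilde\zeta$. The argument of Step 2, with a first-order Taylor expansion, gives
$$d_H(\sigma(\bar z_0)\tilde\zeta,\tilde\zeta)\lesssim|\mathbb E\bar z_0|+\mathbb Ez_0^2\lesssim t .$$
Finally, $d_H(\tilde\zeta,\gamma_k)\le Ct$ by Lemma S2. ∎

### A.2 Proof of Theorem 2.

Put $\varepsilon=m^{3/2}/r$. We may assume that $\varepsilon$ is below a small constant, since otherwise there is nothing to prove.

*Balancing.* After an invertible affine change, the first $r$ coordinates $Y'$ of the code are $L$-regular. Let $w=\mathbb E|Y'|^2Y'$, and let $e\in\mathbb R^r$ be a unit vector with $w\in\mathbb Re$. Let $Y''$ be the projection of $Y'$ onto $\mathcal H=e^\perp\subset\mathbb R^r$. It is $L$-regular on $\mathcal H$, and
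$$\mathbb E|Y''|^2Y''=-\mathbb E\langle e,Y'\rangle^2Y'' .$$
The squared norm of this vector is at most $\operatorname{Var}(\langle e,Y'\rangle^2)\le4L$. So $Y''$ is balanced.

*The random map.* Let $k=2m$. Let $\Theta$ be a uniform $k$-frame in $\mathcal H$, and let $O$ be an independent Haar orthogonal matrix on $\mathbb R^d$. For $0<\eta<1$ define
$$A_\eta=O\big(\Theta\Theta^T+\eta(I-\Theta\Theta^T)\big).$$

Given laws $P_1,P_2$ with densities, let $\mathbf Y$ have $m$ rows from $P_1$ and $m$ rows from $P_2$, all independent. Put $\mathbf X=\mathbf Y\Theta$. The matrix $\mathbf YA_\eta^T$ is invariant in law under right rotations. So it has the law $\mathcal L_\eta(P_1,P_2)$ of $\Gamma_\eta^{1/2}\mathbf U$, where
$$\Gamma_\eta=(1-\eta^2)\mathbf X\mathbf X^T+\eta^2\mathbf Y\mathbf Y^T$$
and $\mathbf U$ is an independent uniform $2m\times d$ matrix with orthonormal rows. The same formula defines $\mathcal L_0$. It is the image of the law of $\mathbf X$ under a fixed Markov kernel.

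For almost every $\mathbf Y$, the matrix $\mathbf X\mathbf X^T$ has a conditional density on the symmetric matrices, because $k=2m$ and $4m\le r-1$. Translations and dilations act continuously on $L^1$. Dominated convergence therefore gives
$$d_{TV}\big(\mathcal L_\eta(P_1,P_2),\mathcal L_0(P_1,P_2)\big)\to0\qquad(\eta\to0). \tag{S7}$$
Take $A=A_\eta$, with $\eta$ so small that this distance is at most $\varepsilon^3$ for the pairs $(P,P)$ and $(\gamma_d,\gamma_d)$.

Let $\mu$ be the law of $\mathbf X$ for the pair $(P,P)$, and let $\nu$ be the law of one row. Write $\boldsymbol\nu=\nu^{\otimes m}$ and $\boldsymbol\gamma=\gamma_k^{\otimes m}$. Theorem 1, applied in $\mathcal H$ with $2m$ observations, gives
$$d_H(\mu,\boldsymbol\nu\otimes\boldsymbol\nu)\lesssim\varepsilon^2,\qquad d_H(\boldsymbol\nu,\boldsymbol\gamma)\lesssim\varepsilon. \tag{S8}$$

(a) By (S8) and the choice of $\eta$, we have $d_{TV}(\mathcal L_\eta(P,P),\mathcal L_\eta(\gamma_d,\gamma_d))\lesssim\varepsilon$. The second law is a mixture of i.i.d. samples from nonsingular Gaussians. The test rejects with probability at most $\alpha$ under it.

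(b) We use two minibatches that share $A$. Passing to two independent copies is standard in this subject, and Klartag (2026) also controls a Kolmogorov distance through two-point quantities.

Let $p,p'$ be the two p-values. Let $\mathcal D_j$ be the partition of $[0,1]$ into $2^j$ right-closed dyadic intervals, with $0$ in the first. Set
$$\Psi_j=\mathbf 1\{p,p'\text{ lie in the same cell of }\mathcal D_j\}-2^{-j}.$$
Given $A$, the two p-values are i.i.d. Hence
$$\mathbb E\sum_{I\in\mathcal D_j}\big(\mathbb P(p\in I\mid A)-2^{-j}\big)^2=\mathbb E_{\mathcal L_\eta(P,P)}\Psi_j. \tag{S9}$$

Let $\psi_j(\mathbf X)$ be the conditional mean of $\Psi_j$ under the kernel defining $\mathcal L_0$. Then $|\psi_j|\le1$. If either minibatch is Gaussian, calibration gives $\mathbb E\Psi_j=0$ and $\mathbb E\Psi_j^2\le2^{-j}$ for every $\eta>0$. By (S7), the same holds at $\eta=0$.

Apply this with the other minibatch drawn from $\gamma_d$, or from the average of $P$ over orthogonal maps of $\mathcal H$. In the second case its projection has law $\boldsymbol\nu$ for every $\Theta$. We conclude that $\psi_j$ has integral zero against each of $\boldsymbol\gamma\otimes\boldsymbol\gamma$, $\boldsymbol\nu\otimes\boldsymbol\gamma$ and $\boldsymbol\gamma\otimes\boldsymbol\nu$. We also obtain $\|\psi_j\|_{L^2(\boldsymbol\gamma\otimes\boldsymbol\gamma)}\le2^{-j/2}$.

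Write $d\boldsymbol\nu/d\boldsymbol\gamma=(1+h)^2$ with $h\ge-1$, so that $\|h\|_{L^2(\boldsymbol\gamma)}\lesssim\varepsilon$. Then
$$\Big|\int\psi_j\,d(\boldsymbol\nu\otimes\boldsymbol\nu)\Big|=\Big|\int\psi_j\,(2h+h^2)^{\otimes2}\,d(\boldsymbol\gamma\otimes\boldsymbol\gamma)\Big|\lesssim\varepsilon^22^{-j/2}+\varepsilon^3 .$$
By (S8) and $|\psi_j|\le1$, the norms of $\psi_j$ in $L^2(\mu)$ and $L^2(\boldsymbol\nu\otimes\boldsymbol\nu)$ are $\lesssim2^{-j/2}+\varepsilon$. Factoring the difference of densities into a difference and a sum of square roots, Cauchy–Schwarz gives
$$\Big|\int\psi_j\,d(\mu-\boldsymbol\nu\otimes\boldsymbol\nu)\Big|\lesssim\varepsilon^2(2^{-j/2}+\varepsilon).$$
So the quantity in (S9) is $\lesssim\varepsilon^2(2^{-j/2}+\varepsilon)$.

Let $J=\lceil\log_2(1/\varepsilon)\rceil$. Every interval $[0,i2^{-J}]$ with $0<i<2^J$ is a disjoint union of at most one cell from each level. By monotonicity of distribution functions,
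$$\Delta_p(A_\#P)\le2^{-J}+\sum_{j=1}^J\max_{I\in\mathcal D_j}\big|\mathbb P(p\in I\mid A)-2^{-j}\big| .$$
Taking expectations,
$$\mathbb E\,\Delta_p(A_\#P)\lesssim\varepsilon+\varepsilon\sum_{j\le J}\big(2^{-j/4}+\sqrt\varepsilon\big)\lesssim\varepsilon. \qquad∎$$

### A.3 Proof of Corollary 3.

Suppose the p-value distribution is at Kolmogorov distance $\Delta$ from uniform. Represent the p-values as quantile transforms of independent uniforms. Let $D_K$ and $D_K^0$ be the Kolmogorov–Smirnov statistics of the p-values and of the uniforms. Then
$$\Delta-D_K^0\le D_K\le\Delta+D_K^0. \tag{S10}$$

The distribution functions of $\sqrt K D_K^0$ are continuous, and they converge to the continuous Kolmogorov distribution function. They are therefore uniformly equicontinuous. So there is $c'=c'(\alpha,\beta)>0$ such that the rejection probability is below $\beta$ whenever $\sqrt K\Delta\le c'$. For each calibrated $p$, Theorem 2(b) supplies an $A$ with $\Delta\le C_Lm^{3/2}/r$. ∎

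### A.4 Proof of Theorem 4.

*Calibration.* Under any Gaussian, the $V_i$ are i.i.d. centered Gaussian vectors. The substitution
$$(V,V')\mapsto\big((V+V')/\sqrt2,\ (V-V')/\sqrt2\big)$$
preserves their law and changes the sign of $W_j$. Thus $S$ is symmetric, $B$ is a fair bit, and $p$ is uniform. Under any distribution, $\Delta_p=|\mathbb ES_R|/(2R)$.

*The mean.* Choose $m_0$ so that $n\ge40$ and $k/d$ is small enough for Lemma S2. The isotropic ball is the projection of the sphere of radius $\sqrt{d+2}$ in $\mathbb R^{d+2}$. So the first $k$ coordinates under $A_\#P$ are an invertible affine image of $\zeta$, with $D=d+2$.

The statistic $S$ is invariant under invertible affine maps of these coordinates. We may therefore take the $6n$ points to have the law of $\zeta$ under the alternative, and the law $\gamma_k$ under the null. Write $\mathbb E_1$ and $\mathbb E_0$ for the two expectations.

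For symmetric $Q$,
$$\mathbb E(\zeta^TQ\zeta)^2=\frac{d+2}{d+4}\big((\operatorname{tr}Q)^2+2\operatorname{tr}Q^2\big).$$
Normalized differencing halves fourth cumulants. Hence
$$\mathbb E_1[W_j\mid Q]=\operatorname{Var}(V^TQV\mid Q)-2\operatorname{tr}Q^2=-\frac{(\operatorname{tr}Q)^2+2\operatorname{tr}Q^2}{d+4}.$$
We have $\operatorname{tr}Q\ge k^2/\operatorname{tr}Q^{-1}$ and $\mathbb E_1\operatorname{tr}Q^{-1}=k$. Jensen's inequality gives
$$\mathbb E_1S\le-\varepsilon',\qquad\varepsilon'=\frac{\sqrt n\,k}{d+4}\le1 .$$
The integrability of $S$ follows from the next two estimates.

*Clipping.* By Lemma S2(a), the $\chi^2$ divergence of the alternative sample from the null sample is at most $(1+Ck^2/d^2)^{6n}-1\le C\varepsilon'^2$.

Under the null, the bound for the pseudoinverse of a Gaussian matrix (Halko et al., 2011, Proposition A.3) gives
$$\mathbb P_0\big(\|Q\|_{op}^{1/2}>x\big)\le\Big(\frac{en}{(n-k+1)x}\Big)^{n-k+1}.$$
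Hence $\mathbb E_0\|Q\|_{op}^8\le C$. Given $Q$, the $W_j$ are independent and centered, with fourth moments at most $C\|Q\|^8$ by Gaussian hypercontractivity. Since $\|Q\|^2\le k\|Q\|_{op}^2$, we get $\mathbb E_0S^4\le C$.

By symmetry, $\mathbb E_0(S-S_R)=0$. Cauchy–Schwarz then yields
$$|\mathbb E_1(S-S_R)|\le C\varepsilon'\big(\mathbb E_0S^2\mathbf 1\{|S|>R\}\big)^{1/2}\le C\varepsilon'/R .$$
Fix $R$ so that the right side is at most $\varepsilon'/2$. Then
$$\Delta_p(A_\#P)\ge\frac{\varepsilon'}{4R}\ge c\min\{1,m^{3/2}/d\}.$$

*The number of minibatches.* The variables $\sqrt KD_K^0$ are tight. By the lower bound in (S10), HC rejects with probability at least $\beta$ once $K\Delta_p^2$ exceeds a constant depending on $\alpha,\beta$. This gives the upper bound on $K^\star$. The lower bound follows from Corollary 3 with $r=d$, together with $K^\star\ge1$. ∎
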